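# Gradual Investment under Volatility Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that is ambiguous about volatility fears a calm market while it holds an investment option, and may fear a turbulent one once it owns the project. We ask whether it should then exercise the option all at once. We solve the perpetual investment problem in which the firm may stage or randomize its decision. The state is a geometric process with volatility in an interval, and the net flow is any continuous function that changes sign once and satisfies growth conditions. The optimal plan is a function of the running maximum, and we construct a least favorable prior. Unless immediate full investment is optimal, stopping times achieve the optimal value if and only if the worst-case value of the installed project is convex below the low-volatility trigger. Otherwise the minimax equality fails for stopping times, although the priors are stable under pasting. For every concave non-affine flow in this class, more ambiguity makes investment start earlier and end later. Under constant relative risk aversion the plan is explicit up to one quadrature, and it can beat the best stopping time by an arbitrarily large factor.

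Keywords: Real options; Volatility ambiguity; Randomized stopping; Singular control

JEL Codes: C61, C73, D81, G31

## 1 Introduction

In the standard real option model, nothing is gained by splitting a project into identical parts. Each part has the same optimal trigger, so all are built together. Choosing the trigger by lottery is useless for the same reason. This paper shows that both conclusions can fail under volatility ambiguity, determines when they do, and finds what the firm should do instead.

The question comes from Couanau's paper *Optimal Stopping and Real Options under Volatility Ambiguity*. In its Section 4.2, a risk-averse firm chooses an investment date. The worst-case prior, equation (34) there, has the lowest volatility before that date and the highest afterwards. The firm is thus hurt first as the holder of a convex option, and then as the owner of a concave project. A firm that has built only part of the project holds both positions together, and no volatility is worst for both. Can it profit from this?

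Our first result solves the problem in which the installed share is any adapted nondecreasing process. We work with an infinite horizon and a continuous net flow that changes sign once, is bounded away from zero at infinity, and satisfies an integrability bound. The flow need not be smooth, monotone or concave. The optimal share is a function of the running maximum of the state. Under the least favorable prior, volatility depends on the state and its maximum, and the firm is indifferent among all triggers in an interval.

Our second result says when this interval is a single point: exactly when the worst-case value of the installed project is convex below the low-volatility trigger. In all other cases, starting below the top of the interval, the best stopping time does strictly worse than staging. Then no stopping time is a best reply to one of its own worst-case priors.

For concave non-affine flows, the interval runs from the trigger of a firm that is sure of the lowest volatility to that of a firm sure of the highest. Couanau's Proposition 7 makes the effect of ambiguity on timing depend on the degree of risk aversion. With staging or randomization, both effects are present at every positive degree: the first unit is installed sooner and the last one later.

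Section 2 reviews earlier work. Section 3 contains the general results and Section 4 the applications. Section 5 concludes. Tools, the details of the construction and the proofs are in the appendices.

## 2 Related literature

Optimal stopping against an adverse choice of law is studied by Karatzas and Sudderth (2001) for linear diffusions, by Riedel (2009) for time-consistent priors, and by Bayraktar and Yao (2014) and Nutz and Zhang (2015) for non-dominated priors. They obtain a value in ordinary stopping times. Belomestny and Krätschmer (2016) and Mazzon and Tankov (2024) use randomized stopping as a device to prove results about ordinary stopping times. In these papers the reward is known when the agent stops. Here it remains exposed to the prior afterwards, a distinction stressed by Miao and Wang (2011).

Under drift ambiguity, the lowest drift is the worst case both before and after investment (Nishimura and Ozaki, 2007). The closest work on incremental investment is Ferrari, Li and Riedel (2020). They treat equivalent priors and profits strictly concave in capacity, and their explicit solution again has a constant worst-case drift. Our payoff is linear in capacity, so gradualism comes from ambiguity alone, and the worst case must be found together with the plan.

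That mixing can hedge ambiguity goes back to Raiffa (1961) and underlies Gilboa and Schmeidler (1989). Randomized stopping appears in Auster, Che and Mierendorff (2024), in a model where prior-by-prior updating is dynamically inconsistent; see also Auster and Kellner (2023) on timing in such models. Our firm is dynamically consistent. Gradual exercise also matters under transaction costs (Roux and Zastawniak, 2013).

We borrow several ideas. The selection of volatility by the sign of the second derivative is due to Avellaneda, Levy and Parás (1995) and Lyons (1995). The former also note that opposite convexities offset in a portfolio, and Buff (2002) treats portfolios with American options numerically. We use the ratio method of Beibel and Lerche (1997), applied to drift ambiguity by Christensen (2013), and the convexity of fundamental solutions, as in Alvarez (2003). Lemma 3 is a variant of the formulas of Azéma and Yor (1979) and Obłój (2006).

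## 3 Staged investment under volatility ambiguity

Fix $0<\sigma_L<\sigma_H$ and $\rho>\max(\mu,0)$. Let $\pi$ be the coordinate process on the space of positive continuous paths, with its raw filtration, and let $M_t=\max_{u\le t}\pi_u$. The set of priors $\mathcal P(x)$ consists of all laws under which $\pi_0=x$ and
$$d\pi_t=\mu\pi_t\,dt+\pi_t\,dB_t,\qquad d\langle B\rangle_t=\sigma_t^2\,dt,\quad \sigma_t\in[\sigma_L,\sigma_H],$$
with $B$ a continuous martingale.

Let $\beta_\sigma>1$ and $-n_\sigma<0$ be the roots of $Q_\sigma(z)=\frac12\sigma^2z(z-1)+\mu z-\rho$. We abbreviate their values at the two bounds by $\beta_L>\beta_H$ and $n_L>n_H$. The installed project pays a flow $h(\pi_t)$, net of the annuity value of its cost.

**Assumption 1.** *The function $h$ is continuous, negative on $(0,c)$ and positive on $(c,\infty)$ for some $c>0$, and $\liminf_{x\to\infty}h(x)>0$. Moreover $|h|\le C\Lambda$, where $\Lambda(x)=x^\alpha+x^{-\alpha'}$ with $1\le\alpha<\beta_H$ and $0<\alpha'<n_H$.*

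This assumption holds throughout. A *plan* is an adapted nondecreasing process $k$ with values in $[0,1]$. Its payoff is
$$J(k,P)=\mathbb E^P\int_0^\infty e^{-\rho t}k_t\,h(\pi_t)\,dt .$$
One can read $k_t$ as the installed share of a divisible project, or as the probability of having invested by time $t$ under a private lottery. A stopping time $\tau$ is the plan $\mathbb 1_{\{t\ge\tau\}}$. We compare
$$V(x)=\sup_k\inf_{P\in\mathcal P(x)}J(k,P)\qquad\text{and}\qquad V^\circ(x)=\sup_\tau\inf_{P\in\mathcal P(x)}J(\tau,P).$$
Couanau's problem (26), with utility $U$ and cost $I$, is $V^\circ$ with $h=U-\rho U(I)$.

### 3.1 The optimal plan

A *local volatility* is a Borel function $s:(0,\infty)\to[\sigma_L,\sigma_H]$. Write
$$L_sv=\tfrac12s^2x^2v''+\mu xv'-\rho v,\qquad \mathcal Lv=\min_{\sigma\in[\sigma_L,\sigma_H]}L_\sigma v .$$
Call $v$ *tame* if it has a locally Lipschitz derivative on $(0,\infty)$ and $v=O(x^{-\alpha'})$ at $0$. Equations involving $L_s$ hold almost everywhere. Appendices A and B show that the following objects are well defined.

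*Known volatility.* Let $\psi_s$ be the tame solution of $L_s\psi=0$ with $\psi_s(c)=1$, and let $e_s=x\psi_s'/\psi_s$. If $v$ is a tame solution of $L_sv+h=0$, the ratio $v/\psi_s$ has a unique maximizer $b(s)$, which does not depend on $v$. This is the classical trigger of a firm that knows $s$.

*The installed project.* Its worst-case value $W(x)=\inf_PJ(1,P)$ solves $\mathcal LW+h=0$. For $\theta\ge0$, let $\varphi_\theta$ be the tame solution of
$$\mathcal L\varphi_\theta+h=0,\qquad \varphi_\theta(c)=W(c)+\theta .$$
It will be the value of the firm per installed unit, with $\theta$ measuring the remaining option. For $\sigma\in[\sigma_L,\sigma_H]$ put
$$s_{\theta,\sigma}=\sigma_L\mathbb 1_{\{\varphi_\theta''>0\}}+\sigma\,\mathbb 1_{\{\varphi_\theta''=0\}}+\sigma_H\mathbb 1_{\{\varphi_\theta''<0\}} .$$
Let $\bar s=s_{0,\sigma_L}$, a worst-case volatility for the installed project, and set
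$$b_L=b(\sigma_L),\qquad \bar b=b(\bar s).$$
We always have $b_L\le\bar b$.

*Indifference.* For $m\in(b_L,\bar b)$, let
$$\theta(m)=\min\{\theta\ge0: b(s_{\theta,\sigma_L})\le m\}.$$
Let $s_m=s_{\theta(m),\sigma}$, with $\sigma$ the least value for which $b(s_m)=m$. Put $s_m=\bar s$ for $m\ge\bar b$, and $s_m=\sigma_L$ for the remaining $m$. With $e(m)=e_{s_m}(m)$, define
$$G(m)=\begin{cases}W(\bar b)\exp\Big(-\displaystyle\int_m^{\bar b}\frac{e(y)}y\,dy\Big),&m<\bar b,\\ W(m),&m\ge\bar b,\end{cases}
\qquad
\kappa(m)=\begin{cases}1,&m\ge\bar b,\\ G(m)/\varphi_{\theta(m)}(m),&b_L<m<\bar b,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
Finally, let $P^*\in\mathcal P(x)$ be the prior with $\sigma_t=s_{M_t}(\pi_t)$ constructed in Appendix A.2.

**Theorem 1.** *Under Assumption 1, for every $x>0$:*

1. *$V(x)=G(x)$, and for all plans $k$ and all $P\in\mathcal P(x)$,*
$$J(k,P^*)\le G(x)\le J(\kappa(M),P).$$
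2. *The function $\kappa$ is nondecreasing. On $(b_L,\bar b)$ it is continuous and takes values in $(0,1)$.*
3. *Every optimal plan satisfies $k_t=\kappa(M_t)$, $dt\otimes P^*$-almost everywhere.*

At each new record between $b_L$ and $\bar b$, the volatility leaves the firm indifferent about investing. In turn, the installed share is the one that makes this volatility a worst case.

### 3.2 When a single trigger suffices

**Theorem 2.** *Under Assumption 1, $V(x)=\inf_{P\in\mathcal P(x)}\sup_\tau J(\tau,P)$ for all $x$, and the following alternative holds.*

1. *If $W$ is convex on $(0,b_L)$, then $\bar b=b_L$, the trigger $b_L$ is optimal among all plans, and $V^\circ=V$.*
2. *Otherwise $b_L<\bar b$, and $V^\circ(x)<V(x)$ for every $x<\bar b$.*

The second case does not conflict with the known minimax theorems. They concern a reward such as $e^{-\rho\tau}W(\pi_\tau)$, and replacing the flow by $W$ already lets the prior react to $\tau$. Theorem 2 identifies when that reaction matters.

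## 4 Application: real option problems

### 4.1 Concave flows and comparative statics

**Proposition 1.** *Let $h$ be concave and not affine. Then $\bar b=b_H:=b(\sigma_H)$, and $V^\circ<V$ on $(0,b_H)$. The trigger $b(\sigma)$ is strictly increasing on $[\sigma_L,\sigma_H]$. Hence, if firms $A$ and $B$ satisfy Assumption 1 and $\sigma_L^A<\sigma_L^B<\sigma_H^B<\sigma_H^A$, then*
$$b_L^A<b_L^B<b_H^B<b_H^A .$$

The firm that perceives more ambiguity starts at a lower level and finishes at a higher one. The start depends only on the lower bound for volatility, and the finish only on the upper bound.

### 4.2 Constant relative risk aversion

Let $h=U-U(c)$ with $U(x)=x^\gamma/\gamma$, where $\gamma=1-R$ and $R>0$; take $U=\log$ if $R=1$. Put $\delta_i=-Q_{\sigma_i}(\gamma)$ for $i=L,H$, and assume $\delta_H>0$. This is Couanau's condition (28), and it implies Assumption 1. The constant-volatility triggers are classical (see Hugonnier and Morellec, 2007):
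$$b_i=c\,(1+\gamma/n_i)^{1/\gamma},\qquad\text{or } b_i=c\exp(1/n_i)\text{ if }\gamma=0 .$$

Let $p=(\beta_H+n_L)/(\beta_L+n_L)$. Set $K(z)=z^{n_H}$ for $z\le1$, and for $z\ge1$ set
$$K(z)=\frac{p\beta_Lz^{n_L}-(1-p)n_Lz^{-\beta_L}}{\beta_H},\qquad
\varepsilon(z)=\frac{p\beta_Lz^{\beta_L+n_L}-(1-p)n_L}{pz^{\beta_L+n_L}+1-p},$$
$$m(z)=\frac{cz}{U^{-1}\big(K(z)^{-1}\int_0^zU\,dK\big)},\qquad S(z)=\frac{z^\gamma}{\delta_L}+A_1z^{\beta_L}+A_2z^{-n_L}.$$
The constants $A_1,A_2$ are fixed by $S(1)=S'(1)=(\beta_H-\gamma)/((\beta_H-1)\delta_H)$. All four functions are elementary.

**Proposition 2.** *As $z$ increases from $1$ to $\infty$, $m(z)$ decreases strictly from $b_H$ to $b_L$. For $z>1$,*
$$V(m(z))=\frac{b_H^\gamma}{\beta_H\delta_H}\exp\int_1^z\varepsilon(y)\frac{m'(y)}{m(y)}\,dy,\qquad
\kappa(m(z))=\Big(\frac z{m(z)}\Big)^{\gamma}\frac{\varepsilon(z)}{S(z)}\,V(m(z)).\tag{2}$$
*On $(b_L,b_H)$ the share $\kappa$ increases strictly from $0$ to $\kappa^*=(\beta_H-1)/(\beta_H-1+R)$. The remainder is installed at $b_H$ in one lump. When $M_t=m(z)$, the volatility under $P^*$ is $\sigma_L$ if $\pi_t>M_t/z$ and $\sigma_H$ if $\pi_t<M_t/z$.*

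The firm behaves as if markets were calm near their record and turbulent after a drawdown. The critical drawdown shrinks to zero as the project nears completion.

For illustration, take $R=1$, $\mu=0$, $\rho=0.06$ and $\sigma^2\in[0.01,0.06]$. The best single trigger is about $2.12c$. The optimal plan spreads one half of the investment between $1.40c$ and $2.72c$, and installs the other half at $2.72c$. Numerical evaluation of (2) gives $V/V^\circ\approx1.45$ below $b_L$. In general the ratio has no upper bound.

**Proposition 3.** *Let $\mu\le0$, and let $x_0$ be the zero of $W$, which does not depend on $\sigma_L$. As $\sigma_L\downarrow0$ with the other parameters fixed, $V(x)/V^\circ(x)\to\infty$ uniformly in $x\in(0,x_0]$.*

### 4.3 A risk-neutral firm under a price cap

**Proposition 4.** *Let $h(x)=\min(x,\hat x)-c$ with $\hat x\ge c(1+1/n_H)$. Then $b_i=c(1+1/n_i)$, and the optimal plan has two tranches, one at $b_L$ and one at $b_H$. The second has size*
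$$\frac{n_H+1}{n_H+\beta_H}\Big(\frac{b_H}{\hat x}\Big)^{\beta_H-1}.$$
*While $M_t\in(b_L,b_H)$, the volatility under $P^*$ is the number $\sigma$ solving $c(1+1/n_\sigma)=M_t$.*

With known volatility, such a cap leaves the trigger of McDonald and Siegel (1986) unchanged. Under ambiguity it splits the investment, however high the cap is. Between the two tranches the value of the firm is affine in the state, so the hedge against volatility is exact.

### 4.4 Discussion

The lottery reading uses the order of Gilboa and Schmeidler (1989): the prior is selected without knowledge of the draw. Saito (2015) studies the role of this convention. The divisible reading needs no such convention, but it requires the flow to be proportional to the installed share, as in Section 4.3.

The staged plan requires no commitment. Inequalities (6) and (7) below show that it remains optimal from every state $(x,m)$ with share $\kappa(m)$ installed.

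## 5 Conclusion

Under volatility ambiguity, restricting a firm to a single investment date can be costly, even with a linear technology and dynamically consistent preferences. In the perpetual geometric model, convexity of the installed value below one classical trigger decides whether it is. Our construction relies on stationarity and on a single sign change of the flow. Finite horizons and flows with several sign changes remain open.

## A Tools

Throughout, $C$ denotes a constant that does not depend on the volatility scenario. By the choice of $\alpha$ and $\alpha'$, there is $\lambda>0$ with $L_\sigma\Lambda\le-\lambda\Lambda$ for all $\sigma\in[\sigma_L,\sigma_H]$.

### A.1 Differential equations

With $w=w_s=\exp\int_c^x2\mu/(s(y)^2y)\,dy$, we have
$$(wv')'=\frac{2w}{s^2x^2}(L_sv+\rho v).\tag{3}$$

**Lemma 1.**

*(a) If $v$ is tame, $L_sv\ge0$ on $(0,m)$ and $v(m)\le0$, then $v\le0$ on $(0,m]$.*

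*(b) Each of the equations $L_sv=0$, $L_sv+h=0$ and $\mathcal Lv+h=0$ has exactly one tame solution with a given value at $c$. The difference of two solutions is annihilated by $L_{\tilde s}$ for some local volatility $\tilde s$. The third equation has a solution bounded in absolute value by $C\Lambda$, and all its solutions are $C^2$.*

*Proof.* (a) Take $\alpha''\in(\alpha',n_H)$ and $\eta>0$. The function $u=v-\eta x^{-\alpha''}$ satisfies $L_su>0$, tends to $-\infty$ at $0$, and is negative at $m$. By (3) it has no positive interior maximum. Let $\eta\downarrow0$.

(b) Each equation has the form $x^2v''=\Gamma(x,\rho v-\mu xv'-f)$ with $f\in\{0,h\}$. Here $\Gamma(x,0)=0$, and the difference quotients of $\Gamma(x,\cdot)$ lie in $[2/\sigma_H^2,2/\sigma_L^2]$. For the third equation, $\Gamma(x,q)=2q^+/\sigma_L^2-2q^-/\sigma_H^2$, which gives $C^2$ regularity.

Initial value problems therefore have unique global solutions. Each solution satisfies $L_{\tilde s}v+f=0$ for some $\tilde s$, and each difference $u$ of solutions satisfies $L_{\tilde s}u=0$ for some $\tilde s$. Uniqueness follows from (a).

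If such a difference vanishes at $y$, then by (3) $|wu'|$ grows away from $y$. Hence $|u'(y)|\le C_{y,y'}|u(y')|$ for $y'\ne y$, and shooting solves every two-point boundary value problem.

Solve on $[\eta,c]$ with value $0$ at $\eta$ and the given value at $c$. The argument of (a) gives $|v|\le C\Lambda$ there, uniformly in $\eta$. The preceding estimate then bounds $v'(c)$, and a subsequential limit as $\eta\downarrow0$ is tame. For the solution bounded by $C\Lambda$, argue in the same way on $[\eta,1/\eta]$ with zero boundary values. ∎

By (a), $\psi_s$ has no zero and is therefore positive. Define
$$D_sv=v'-\frac{e_s}{x}v=\psi_s\,(v/\psi_s)' .$$
From (3),
$$(w\psi_sD_sv)'=\rho^{-1}(w\psi_s')'\,L_sv,\qquad (w\psi_s')'=\frac{2\rho w\psi_s}{s^2x^2}>0 .\tag{4}$$
Let $r_s=D_sv$, where $v$ is any tame solution of $L_sv+h=0$. By Lemma 1, $r_s(m)$ does not depend on $v$, and depends on $s$ only through its restriction to $(0,m)$.

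**Lemma 2.**

*(a) We have $\beta_H\le e_s\le\beta_L$, and $\frac12s^2x^2\psi_s''=\rho\psi_s-\mu x\psi_s'\ge\delta_0\psi_s$ for a constant $\delta_0>0$. If $s_1\le s_2$, then $e_{s_1}\ge e_{s_2}$.*

*(b) If $v$ is tame and $L_sv+h\ge0$ on $(0,m)$, then $D_sv(m)\ge r_s(m)$. Equality forces $L_sv+h=0$ a.e. on $(0,m)$.*

*(c) There is $b(s)>c$ with $r_s>0$ on $(0,b(s))$ and $r_s<0$ on $(b(s),\infty)$. Let $N_s$ be the tame solution of $L_sN+h=0$ that vanishes at $b(s)$, replaced by $0$ beyond $b(s)$. Then $N_s$ is $C^1$, $|N_s|\le C\Lambda$, and $N_s<0$ on $(0,b(s))$.*

*(d) Under a.e. convergence of $s$, the numbers $b(s)$ converge, and $\psi_s$ and $N_s$ converge locally in $C^1$.*

*Proof.* We first prove a sign rule: if $u$ is tame and $L_su\ge0$ on $(0,m)$, then $D_su(m)\ge0$, with equality only if $L_su=0$ a.e. there. For $y\le m$, the function $u-u(y)\psi_s/\psi_s(y)$ is nonpositive on $(0,y)$ by Lemma 1(a), and vanishes at $y$. So its slope $D_su(y)$ is nonnegative. By (4), $w\psi_sD_su$ is also nondecreasing, which gives the equality case. Subtracting a solution of the linear equation from $v$ proves (b).

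(a) Apply the sign rule to $x^{\beta_L}$ and $-x^{\beta_H}$ to get the bounds on $e_s$. Since $\rho-\mu\beta_i=\frac12\sigma_i^2\beta_i(\beta_i-1)>0$, we may take $\delta_0=\min_i(\rho-\mu\beta_i)$. Convexity gives $L_{s_2}\psi_{s_1}\ge0$, and the sign rule gives the last claim.

(c) The sign rule gives $r_s>0$ on $(0,c]$. By (4), $w\psi_sr_s$ decreases strictly on $(c,\infty)$. The elasticity of $w\psi_s'$ is $2\rho/(s^2e_s)\ge2\rho/(\sigma_H^2\beta_L)$, so $w\psi_s'\to\infty$. As $\liminf h>0$, we get $w\psi_sr_s\to-\infty$. The properties of $N_s$ follow from $(N_s/\psi_s)'=r_s/\psi_s$ on $(0,b(s))$ and comparison with $\pm C\Lambda$.

(d) With a fixed value at $c$, the tame solutions are bounded by $C\Lambda$ on $(0,c]$ and have bounded slopes at $c$. Along a subsequence they converge locally in $C^1$ to a tame solution of the limiting equation, which is unique. Thus $\psi_s$ and $r_s$ converge. By the strict sign change in (c), so do $b(s)$ and $N_s$. ∎

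### A.2 Priors and Itô's formula

Let $\sigma(x,m)$ be Borel with values in $[\sigma_L,\sigma_H]$, and allow the maximum to start at $M_0=m\ge x$. A prior with $\sigma_t=\sigma(\pi_t,M_t)$ is built as follows. Take a driftless geometric Brownian motion $\xi$ with unit volatility and $\xi_0=x$. Change time by the inverse of
$$u\mapsto\int_0^u\sigma\big(\xi_v,\,m\vee\max\nolimits_{[0,v]}\xi\big)^{-2}dv .$$
Then add the drift by Girsanov's theorem on each finite horizon, with the bounded kernel $\mu/\sigma_t$. The resulting law is measurable in $(x,m)$. Pasting such laws onto a prior at a stopping time yields a prior.

Under any prior, $\log\pi$ is, after a locally equivalent change of measure, a bi-Lipschitz time change of Brownian motion. So if $M_0=\pi_0$, the sets $\{t:\pi_t=M_t\}$ and, for fixed $y$, $\{t:M_t=y\}$ are almost surely Lebesgue-null.

The bound $L_\sigma\Lambda\le-\lambda\Lambda$ gives
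$$\mathbb E^P[e^{-\rho t}\Lambda(\pi_t)]\le e^{-\lambda t}\Lambda(x).\tag{5}$$
The same argument with slightly larger exponents shows that $e^{-\rho\tau}\Lambda(\pi_\tau)$ is uniformly integrable over stopping times $\tau\le T$. For functions bounded by $C\Lambda$, we may therefore remove localizations and let $T\to\infty$ with no boundary term. We do so without further comment.

In particular, Itô's formula shows that the solution of $\mathcal Lv+h=0$ bounded by $C\Lambda$ is $W=\inf_PJ(1,P)$, and that the local volatility $\bar s$ attains the infimum.

The next lemma needs no smoothness in $m$ off the diagonal.

**Lemma 3.** *Let $u(m)$ and $g(y,m)$ be locally bounded Borel functions, and for $x\le m$ let*
$$f(x,m)=f_0+\int_1^mu(y)\,dy+u(m)(x-m)+\int_x^m(y-x)\,g(y,m)\,dy .$$
*Then, under every prior,*
$$df(\pi_t,M_t)=f_x(\pi_t,M_t)\,d\pi_t+\tfrac12g(\pi_t,M_t)\,d\langle\pi\rangle_t .$$

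*Proof.* Stop when $\pi$ leaves a compact interval. For smooth $u$ and $g$ this is Itô's formula, since $f_{xx}=g$, $f_m(m,m)=0$, and $M$ increases only when $\pi=M$. The identity is linear in $(f_0,u,g)$. By ordinary and stochastic dominated convergence, it is stable under bounded pointwise limits. The monotone class theorem concludes. ∎

By Taylor's formula, Lemma 3 applies whenever $f_x(\cdot,m)$ is absolutely continuous, $f_{xx}$ and $f_x(m,m)$ are locally bounded and Borel, and $f(m,m)$ is a primitive of $f_x(m,m)$. We call the last requirement the *diagonal condition*. Any locally bounded Borel version of $f_{xx}$ may be used.

## B Construction of the plan

Let $q_\theta=\rho\varphi_\theta-\mu x\varphi_\theta'-h$. It is continuous and has the sign of $\varphi_\theta''$. For $\theta_1<\theta_2$, Lemma 1 gives
$$\varphi_{\theta_2}-\varphi_{\theta_1}=(\theta_2-\theta_1)\psi_{\tilde s}$$
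for some $\tilde s$. By Lemma 2(a), $\varphi_\theta$ and $\varphi_\theta'$ are jointly continuous in $(\theta,x)$, and both $\varphi_\theta(x)$ and $q_\theta(x)$ increase strictly to $\infty$ with $\theta$. In particular, $s_{\theta_2,\sigma}\le s_{\theta_1,\sigma'}$ for all $\sigma,\sigma'$.

We have $L_s\varphi_\theta+h\ge0$ for every $s$, with equality for $s=s_{\theta,\sigma}$. For such $s$, the ratio $\varphi_\theta/\psi_s$ decreases strictly on $[b(s),\infty)$. It dominates $W/\psi_s$, which tends to $0$ at infinity. Hence
$$\varphi_\theta>0\quad\text{on }[b(s_{\theta,\sigma}),\infty).$$

**Lemma 4.** *We have $b_L\le\bar b$. On $(b_L,\bar b)$, the function $\theta(m)$ is finite, positive, nonincreasing and continuous, and $s_m$ is well defined. The function $s_m(x)$ is jointly Borel and nondecreasing in $m$. The function $\kappa$ is nondecreasing, and it is positive and continuous on $(b_L,\bar b)$.*

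*Proof.* **Step 1: the trigger decreases with $\theta$.** Write $\ell(\theta)=b(s_{\theta,\sigma_L})$. Let $\theta_1<\theta_2$, $s_i=s_{\theta_i,\sigma_L}$ and $m=b(s_1)$. Since $\varphi_{\theta_1}(m)>0$ and $s_2\le s_1$, Lemma 2(b) and (a) give
$$r_{s_2}(m)\le D_{s_2}\varphi_{\theta_1}(m)\le D_{s_1}\varphi_{\theta_1}(m)=0 .$$
So $\ell(\theta_2)\le\ell(\theta_1)$.

Suppose equality holds. By Lemma 2(b), $s_2=\sigma_H$ a.e. on $\{q_{\theta_1}<0\}\cap(0,m)$. The open set $\{q_{\theta_1}<0<q_{\theta_2}\}\cap(0,m)$ is then empty, so for $\theta\in(\theta_1,\theta_2)$ the function $q_\theta$ has no zero in $(0,m)$. If it is positive, then $s_2=\sigma_L$ there and $m=b_L$. If it is negative, then $s_1=\bar s=\sigma_H$ there and $m=\bar b$. Thus $\ell$ takes each value in $(b_L,\bar b)$ at most once.

**Step 2: definition of $s_m$.** The volatilities $s_{\theta',\sigma_L}$ converge pointwise to $s_{\theta,\sigma_L}$ as $\theta'\downarrow\theta$, to $s_{\theta,\sigma_H}$ as $\theta'\uparrow\theta$, and to $\sigma_L$ as $\theta'\to\infty$. By Lemma 2(d), $\ell$ is right-continuous, has left limits $b(s_{\theta,\sigma_H})$, and goes from $\bar b$ to $b_L$. With Step 1, this proves the claims about $\theta(m)$. It also gives
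$$b(s_{\theta(m),\sigma_L})\le m\le b(s_{\theta(m),\sigma_H}).$$
By the intermediate value theorem, there is a least $\sigma$ with $b(s_{\theta(m),\sigma})=m$. It equals $\sigma_L$ outside the countably many intervals of values of $m$ that correspond to jumps of $\ell$, and it increases with $m$ on each of them. So $s_m(x)$ is Borel and nondecreasing in $m$.

**Step 3: monotonicity of $\kappa$.** On $(b_L,\bar b)$, the function $\Phi(m)=\varphi_{\theta(m)}(m)$ is positive and continuous. Since $r_{s_m}(m)=0$, we have $\varphi_{\theta(m)}'(m)=e(m)\Phi(m)/m$. For a partition $(y_i)$ of $[m_1,m_2]\subset(b_L,\bar b)$, monotonicity of $\theta(\cdot)$ gives
$$\Phi(y_{i+1})-\Phi(y_i)\le\int_{y_i}^{y_{i+1}}\varphi_{\theta(y_i)}'(y)\,dy .$$
Summing and refining, we find that $\Phi(m)-\int^m e(y)\Phi(y)\,dy/y$ is nonincreasing. Since $G'=eG/m$, the ratio $\Phi/G=1/\kappa$ is nonincreasing. Finally, $\Phi\ge W$ and $G(\bar b)=W(\bar b)>0$ give $\kappa(\bar b-)\le1$. ∎

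## C Proofs

### C.1 Theorem 1

For $x\le m$ and $j\in[0,1]$, define
$$N(x,m)=N_{s_m}(x),\qquad O(x,m)=\begin{cases}G(m)\,\psi_{s_m}(x)/\psi_{s_m}(m),&m<\bar b,\\ W(x)-N_{\bar s}(x),&m\ge\bar b,\end{cases}$$
$$Z(x,m,j)=O(x,m)+jN(x,m).$$
These functions are bounded by $C\Lambda(x)$, and are Borel by Lemmas 2(d) and 4. For a.e. $x\le m$,
$$L_{s_m}O=-h\,\mathbb 1_{\{x\ge\bar b\}},\qquad L_{s_m}N=-h\,\mathbb 1_{\{x<\bar b\}} .$$
We choose the second derivatives so that these equations hold everywhere.

Both $O$ and $N$ satisfy the diagonal condition. Indeed, $O(m,m)=G(m)$ and $O_x(m,m)=G'(m)$ a.e. Also $N(m,m)=N_{\sigma_L}(m)$ and $N_x(m,m)=N_{\sigma_L}'(m)$, all four being zero for $m\ge b_L$. Let $P^*_{x,m}$ be the prior with $\sigma_t=s_{M_t}(\pi_t)$ started from $(x,m)$.

**Lower bound.** Let $F(x,m)=Z(x,m,\kappa(m))$. According to the three cases for $\kappa$ in (1), $F$ equals
$$W(x),\qquad \kappa(m)\varphi_{\theta(m)}(x),\qquad G(m)(x/m)^{\beta_L}.$$
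In the middle case we use $\varphi_{\theta(m)}=N_{s_m}+\Phi(m)\psi_{s_m}/\psi_{s_m}(m)$ on $(0,m]$. In each case $\mathcal LF+\kappa(m)h=0$.

The diagonal condition holds for $F$, because $\kappa N$ and $\kappa N_x$ vanish at $x=m$. By Lemma 3,
$$e^{-\rho t}F(\pi_t,M_t)+\int_0^te^{-\rho u}\kappa(M_u)h(\pi_u)\,du$$
is a local submartingale under every prior. With $M_0=m$, we obtain
$$J(\kappa(M),P)\ge Z(x,m,\kappa(m))\qquad\text{for all }P\in\mathcal P(x).\tag{6}$$

**Upper bound.** Let $k\ge j$ be a plan. Passing to its right-continuous version in the augmented filtration does not change $J$. Set $k_{0-}=j$ and
$$Y_t=\int_0^te^{-\rho u}k_uh(\pi_u)\,du+e^{-\rho t}Z(\pi_t,M_t,k_t).$$
Under $P^*_{x,m}$, Lemma 3 and integration by parts show that $Y+A$ is a local martingale starting at $Z(x,m,j)$, where
$$A_t=\int_0^te^{-\rho u}(1-k_u)h(\pi_u)\mathbb 1_{\{\pi_u\ge\bar b\}}\,du-\int_{[0,t]}e^{-\rho u}N(\pi_u,M_u)\,dk_u .$$
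The process $A$ is nondecreasing, because $\bar b>c$ and $N\le0$. So $Y$ is a supermartingale and
$$J(k,P^*_{x,m})=Z(x,m,j)-\mathbb E A_\infty\le Z(x,m,j).\tag{7}$$

Since $Z(x,x,0)=Z(x,x,\kappa(x))=G(x)$, (6) and (7) prove part 1. Part 2 follows from Lemma 4, except for the bound $\kappa<1$. If $\kappa(x)=1$ for some $x\in(b_L,\bar b)$, then (6) gives $W(x)\ge G(x)$. This contradicts (9) below, whose proof uses only Appendices A and B.

**Uniqueness.** We first show that
$$N(y,m_2)<N(y,m_1)\qquad\text{for } b_L<m_1<m_2<\bar b,\ y\le m_1 .$$
Where $s_{m_1}<s_{m_2}$ we have $\varphi_{\theta(m_2)}''\le0$. There $N_{xx}(\cdot,m_2)<0$, because $\psi_{s_{m_2}}''>0$. Hence $L_{s_{m_1}}N(\cdot,m_2)+h\ge0$ on $(0,m_1)$. The difference $u=N(\cdot,m_2)-N(\cdot,m_1)$ thus satisfies $L_{s_{m_1}}u\ge0$ there, and $u(m_1)<0$. Lemma 1(a) gives $u\le u(m_1)\psi_{s_{m_1}}/\psi_{s_{m_1}}(m_1)<0$.

Next, for $y\le\min(m,m')$, evaluate the plan of (6) started from $(y,m')$ under $P^*_{y,m}$. By (6) and (7), $Z(y,m',\kappa(m'))\le Z(y,m,\kappa(m'))$. Therefore
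$$Z(y,m',j)-Z(y,m,j)\le\big(j-\kappa(m')\big)\big(N(y,m')-N(y,m)\big).\tag{8}$$
Suppose $y<m$, $m\in(b_L,\bar b)$ and $j\ne\kappa(m)$. Take a rational $m'$ close to $m$, above $m$ if $j>\kappa(m)$ and below it otherwise. By continuity of $\kappa$, the right side of (8) is negative.

Now let $k$ be optimal. By part 1, $J(k,P^*)=G(x)$, so $A_\infty=0$ $P^*$-a.s. This forces $k_t=0$ when $M_t<b_L$, and $k_t=1$ when $M_t>\bar b$.

Fix $t$ and a rational $m'$, and consider the event
$$E=\{\pi_t\le m',\ Z(\pi_t,m',k_t)<Z(\pi_t,M_t,k_t)\}.$$
Let $P'$ follow $P^*$ until $t$, and then follow $P^*_{\pi_t,m'}$ on $E$ and $P^*_{\pi_t,M_t}$ off $E$. If $P^*(E)>0$, applying (7) conditionally at time $t$ gives
$$J(k,P')<\mathbb E^{P^*}\Big[\int_0^te^{-\rho u}k_uh(\pi_u)\,du+e^{-\rho t}Z(\pi_t,M_t,k_t)\Big]\le G(x).$$
The last inequality is the supermartingale property for the plan frozen at $t$. This contradicts optimality, so $P^*(E)=0$.

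By (8), $k_t=\kappa(M_t)$ a.s. on $\{\pi_t<M_t,\ b_L<M_t<\bar b\}$. The remaining times form a null set by Appendix A.2. ∎

### C.2 Theorem 2

Up to a null set of times, $\kappa(M)$ is a mixture of trigger rules with mixing measure $d\kappa$. So $\sup_\tau J(\tau,P)\ge J(\kappa(M),P)\ge G(x)$ for every $P$, while $\sup_\tau J(\tau,P^*)\le G(x)$. This proves the first claim.

If $W$ is convex on $(0,b_L)$, then $\bar s=\sigma_L$ there. Hence $r_{\bar s}(b_L)=0$, so $\bar b=b_L$ and $\kappa(M)$ is a trigger rule.

Suppose now that $W''<0$ on some interval inside $(0,b_L)$. By Lemma 2(b) and (a),
$$r_{\sigma_L}(\bar b)<D_{\sigma_L}W(\bar b)\le D_{\bar s}W(\bar b)=0,$$
so $b_L<\bar b$.

**Step 1.** Let $y\in(b_L,\bar b)$. We have $s_y\le\bar s$, and the two differ on a non-null subset of $(0,y)$ because $r_{s_y}(y)=0<r_{\bar s}(y)$. On that subset $W''<0$, so $L_{s_y}W+h>0$. Lemma 2(b) gives $W'(y)>e(y)W(y)/y$. Thus $W/G$ increases strictly on $[b_L,\bar b]$, and
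$$W<G\quad\text{on }[b_L,\bar b).\tag{9}$$

**Step 2.** For $b_L<m<y<\bar b$,
$$D_{s_y}\varphi_{\theta(m)}(y)\ge r_{s_y}(y)=0>r_{s_m}(y)=D_{s_m}\varphi_{\theta(m)}(y).$$
Since $\varphi_{\theta(m)}(y)>0$, we get $e(y)<e_{s_m}(y)\le\beta_L$. So for every $m\in[b_L,\bar b)$, the ratio $G/\psi_{s_m}$ decreases strictly on $[m,\bar b]$.

**Step 3.** Fix $x<\bar b$, and put $m=\max(x,b_L)$ and $s=s_m$. On $(0,m)$ we have $D_sW\ge r_s>0$. On $(\bar b,\infty)$ we have $W>0$, so $D_sW\le D_{\bar s}W<0$. Hence $W/\psi_s$ attains its maximum $\zeta>0$ in $[m,\bar b]$. By Steps 1 and 2,
$$\zeta<G(m)/\psi_s(m)=G(x)/\psi_s(x).$$

Given $\tau$, let $P$ have local volatility $s$ until $\tau$ and $\bar s$ afterwards. The process $e^{-\rho t}\psi_s(\pi_t)$, stopped at $\tau$, is a positive local martingale. Therefore
$$J(\tau,P)=\mathbb E^P\big[e^{-\rho\tau}W(\pi_\tau)\mathbb 1_{\{\tau<\infty\}}\big]\le\zeta\,\psi_s(x).\tag{10}$$
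So $V^\circ(x)\le\zeta\psi_s(x)<G(x)=V(x)$. ∎

### C.3 Proposition 1

Under the constant volatility $\sigma_H$, the installed value is $v(x)=\int_0^\infty h(xy)g(y)\,dy$, where $g>0$ is the resolvent density. Its second derivative is the integral of the nonzero, nonpositive measure $h''$ against a positive kernel. So $v''<0$ and $\mathcal Lv+h=0$. Since $|v|\le C\Lambda$ by (5), we have $v=W$ and $\bar s=\sigma_H$.

Theorem 2 now gives $b_L<b_H$ and the strict gap. Applying this to subintervals of $[\sigma_L,\sigma_H]$ shows that $b(\sigma)$ is strictly increasing. ∎

### C.4 Proposition 2

Here $xW'=x^\gamma/\delta_H$. For $a>0$, write $z=x/a$ and define
$$\varphi^a(x)=W(x)+\frac{R\,a^\gamma z^{\beta_H}}{\delta_H\beta_H(\beta_H-1)},\qquad x\le a .$$
Continue it in a $C^1$ way by $L_{\sigma_L}\varphi^a+h=0$ for $x\ge a$. On $(0,a)$,
$$x^2(\varphi^a)''=Ra^\gamma(z^{\beta_H}-z^\gamma)/\delta_H<0 .$$
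The function $q=\rho\varphi^a-\mu x(\varphi^a)'-h$ vanishes at $a$. So $\varphi^a$ is $C^2$ and $q$ is $C^1$, with $q'(a)>0$. For $x>a$ we have $q=\frac12\sigma_L^2x^2(\varphi^a)''$, and hence
$$L_{\sigma_L}q=-\tfrac12\sigma_L^2x^2h''>0 .$$
By (3), $q$ stays positive. Thus $\varphi^a$ is one of the $\varphi_\theta$, and its volatility $s^a$ is $\sigma_H$ below $a$ and $\sigma_L$ above.

The corresponding $\theta$ is continuous in $a$. It is decreasing in $a$, because $q_\theta$ increases with $\theta$, and it tends to $0$ as $a\to\infty$. For $a<c$, the identity $\varphi^a-W=\theta\psi_{\tilde s}$ and the bound $\psi_{\tilde s}(a)\le(a/c)^{\beta_H}$ give $\theta\ge C^{-1}a^{\gamma-\beta_H}$. So the $\varphi^a$ exhaust the family $\{\varphi_\theta:\theta>0\}$.

Up to a constant, $\psi_{s^a}$ equals $z^{\beta_H}$ for $z\le1$ and $pz^{\beta_L}+(1-p)z^{-n_L}$ for $z\ge1$. Its elasticity for $z\ge1$ is $\varepsilon(z)$, and $w\psi_{s^a}'$ is proportional to $K(z)$. Near $0$ we have $w\psi_{s^a}r_{s^a}=O(x^{n_H-\alpha'})$. By (4), the trigger $az$ is therefore characterized by
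$$\int_0^z\big(U(ay)-U(c)\big)\,dK(y)=0 .$$
By homogeneity of $U$, this says $a=m(z)/z$.

The certainty equivalent in the denominator of $m(z)$ increases continuously and strictly from $c/b_H$ to $\infty$. So $z\mapsto a$ is a decreasing bijection from $(1,\infty)$ onto $(0,b_H)$. By Appendix B, $m(z)=b(s^a)$ is nonincreasing, with limits $b_H$ and $b_L$. Being real-analytic, it is strictly decreasing.

The function $x(\varphi^a)'$ solves $L_{\sigma_L}u+x^\gamma=0$ for $x\ge a$. Its data at $a$ show that it equals $a^\gamma S(z)$. Hence $\Phi(m(z))=a^\gamma S(z)/\varepsilon(z)$. Also $W(b_H)=b_HW'(b_H)/\beta_H$. Substituting in (1) gives (2).

Letting $z\downarrow1$ gives $\kappa(b_H-)=\kappa^*$. As $z\to\infty$ we have $\theta\to\infty$, so $\Phi\to\infty$ and $\kappa(b_L+)=0$. Finally, $\kappa(m(z))$ is monotone, analytic and not constant, so it is strictly monotone. ∎

### C.5 Proposition 3

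The function $W$ is increasing and concave, and $x_0<b_H$. On $(0,b_H]$, the function $f=\kappa^*\varphi^{b_H}$ does not depend on $\sigma_L$. It solves $\mathcal Lf+\kappa^*h=0$, with $f(b_H)=W(b_H)$ and $f(x_0)>0$. By Itô's formula, the plan that installs $\kappa^*$ at once and the rest at $b_H$ guarantees $f(x_0)$ from $x_0$.

Since $e\le\beta_L$, it follows from (1) that $V(x)\ge(x/x_0)^{\beta_L}f(x_0)$ for $x\le x_0$.

On the other hand, the argument of (10) with $s=\sigma_L$ and the bound $W(y)\le W'(x_0)(y-x_0)$ give
$$V^\circ(x)\le x^{\beta_L}\max_y\frac{W(y)}{y^{\beta_L}}\le\Big(\frac x{x_0}\Big)^{\beta_L}\frac{x_0W'(x_0)}{\beta_L-1}.$$
Also $V^\circ(x)>0$, since the trigger $b_H$ guarantees $(x/b_H)^{\beta_L}W(b_H)$. Thus
$$\frac{V(x)}{V^\circ(x)}\ge\frac{(\beta_L-1)f(x_0)}{x_0W'(x_0)} .$$
For $\mu\le0$ we have $\frac12\sigma_L^2\beta_L(\beta_L-1)\ge\rho$, so $\beta_L\to\infty$ as $\sigma_L\downarrow0$. ∎

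### C.6 Proposition 4

Let $v(x)=x/(\rho-\mu)-c/\rho$. On $(0,\hat x)$ it solves $L_sv+h=0$ for every $s$. The identities $\rho=\frac12\sigma^2\beta_\sigma n_\sigma$ and $\rho-\mu=\frac12\sigma^2(\beta_\sigma-1)(n_\sigma+1)$ give $b(\sigma)=c(1+1/n_\sigma)\le\hat x$.

On $(0,\hat x)$, the tame solutions of $\mathcal L\varphi+h=0$ are $v$, the functions $v+Ax^{\beta_L}$, and the functions $v-Ax^{\beta_H}$, with $A>0$. The last two kinds have triggers $b_L$ and $b_H$ respectively. So for $m\in(b_L,b_H)$ we have $\varphi_{\theta(m)}=v$ on $(0,\hat x)$, and there $s_m$ is the constant with trigger $m$.

Then $e(m)=mv'(m)/v(m)$, and $\kappa=G/v$ equals the constant $W(b_H)/v(b_H)$. By Proposition 1, $W$ is the installed value under $\sigma_H$. Matching values and slopes at $\hat x$ gives, for $x\le\hat x$,
$$W(x)=v(x)-\frac{2\hat x\,(x/\hat x)^{\beta_H}}{\sigma_H^2\beta_H(\beta_H-1)(\beta_H+n_H)} .$$
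Since $v(b_H)=2b_H/(\sigma_H^2\beta_H(\beta_H-1)(n_H+1))$, the formula for $1-\kappa$ follows. ∎

## References

L. H. R. Alvarez. On the properties of r-excessive mappings for a class of diffusions. *Annals of Applied Probability*, 13:1517–1533, 2003.

S. Auster, Y.-K. Che and K. Mierendorff. Prolonged learning and hasty stopping: the Wald problem with ambiguity. *American Economic Review*, 114:426–461, 2024.

S. Auster and C. Kellner. Timing decisions under model uncertainty. ECONtribute Discussion Paper 252, 2023.

M. Avellaneda, A. Levy and A. Parás. Pricing and hedging derivative securities in markets with uncertain volatilities. *Applied Mathematical Finance*, 2:73–88, 1995.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115, 1979.

E. Bayraktar and S. Yao. On the robust optimal stopping problem. *SIAM Journal on Control and Optimization*, 52:3135–3175, 2014.

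M. Beibel and H. R. Lerche. A new look at optimal stopping problems related to mathematical finance. *Statistica Sinica*, 7:93–108, 1997.

D. Belomestny and V. Krätschmer. Optimal stopping under model uncertainty: randomized stopping times approach. *Annals of Applied Probability*, 26:1260–1295, 2016.

R. Buff. *Uncertain Volatility Models: Theory and Application*. Springer, 2002.

S. Christensen. Optimal decision under ambiguity for diffusion processes. *Mathematical Methods of Operations Research*, 77:207–226, 2013.

Q. Couanau. Optimal stopping and real options under volatility ambiguity. Preliminary draft.

G. Ferrari, H. Li and F. Riedel. A Knightian irreversible investment problem. arXiv:2003.14359, 2020.

I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

J. Hugonnier and E. Morellec. Real options and risk aversion. Working paper, 2007.

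I. Karatzas and W. D. Sudderth. The controller-and-stopper game for a linear diffusion. *Annals of Probability*, 29:1111–1127, 2001.

T. J. Lyons. Uncertain volatility and the risk-free synthesis of derivatives. *Applied Mathematical Finance*, 2:117–133, 1995.

A. Mazzon and P. Tankov. Optimal stopping and divestment timing under scenario ambiguity and learning. arXiv:2408.09349, 2024.

R. McDonald and D. Siegel. The value of waiting to invest. *Quarterly Journal of Economics*, 101:707–727, 1986.

J. Miao and N. Wang. Risk, uncertainty, and option exercise. *Journal of Economic Dynamics and Control*, 35:442–461, 2011.

K. G. Nishimura and H. Ozaki. Irreversible investment and Knightian uncertainty. *Journal of Economic Theory*, 136:668–694, 2007.

M. Nutz and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Annals of Applied Probability*, 25:2503–2534, 2015.

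J. Obłój. A complete characterization of local martingales which are functions of Brownian motion and its maximum. *Bernoulli*, 12:955–969, 2006.

H. Raiffa. Risk, ambiguity, and the Savage axioms: comment. *Quarterly Journal of Economics*, 75:690–694, 1961.

F. Riedel. Optimal stopping with multiple priors. *Econometrica*, 77:857–908, 2009.

A. Roux and T. Zastawniak. American options with gradual exercise under proportional transaction costs. arXiv:1308.2688, 2013.

K. Saito. Preferences for flexibility and randomization under uncertainty. *American Economic Review*, 105:1246–1271, 2015.
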